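# Stability in Privacy Pipelines Costs One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We use randomised post-processors to repair the instability of privacy pipelines found by Alvim et al. [1], and we determine what the repair costs. A pipeline is *stable* if removing noise never harms any Bayesian analyst. Reporting a $D$-dimensional average to accuracy $\delta$ ordinarily takes about $\delta^{-D}$ distinct outputs. We prove that doing so stably, after random response, takes $\delta^{-(D+1)}$ outputs, up to logarithmic factors. ArgMax obeys the same law with $D=0$. The extra dimension is a clock: the outputs of a stable post-processor are the states of a Markov chain in which noise plays the part of time. Our constructions are exactly stable, for every prior, loss function and pair of privacy parameters.

## 1 Introduction

A curator who releases a statistic of perturbed data has two reasonable wishes. The release should be a summary, giving the answer only to the precision that matters. And the privacy parameter $\varepsilon$ should be safe to tune, so that less noise never means less utility.

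Alvim, Fernandes, McIver, Morgan and Nunes [1] named the second property *stability*, and showed that summarising can destroy it. After random response a count is stable, but a sum need not be. They report instability for noisy ArgMax too, and they leave open whether re-encoding a pipeline could restore stability.

Publishing every report restores it trivially, but abandons the first wish. We therefore ask: **how much must a pipeline publish in order to be both accurate and stable?**

We answer this for random response. A deterministic post-processor, the kind studied in [1], needs at least linearly many outputs in the number of respondents. For a randomised one the cost depends only on the accuracy $\delta$. The table gives numbers of outputs when each respondent has $K$ choices. Its middle column is the natural stable design, which tallies a random sample of the reports.

| Query | Stability not required | Sample and tally | Best stable design |
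|---|---|---|---|
| ArgMax | $K$ | $\delta^{-2(K-1)}$ | $\delta^{-1}$, up to logarithms |
| Sum | $\delta^{-1}$ | $\delta^{-2}$ | $\delta^{-2}$ |
| Histogram | $\delta^{-(K-1)}$ | $\delta^{-2(K-1)}$ | $\delta^{-K}$, up to logarithms |

The paper contributes:

- a **characterisation** of stable randomised post-processors by Markov generators (Sec. 3);
- **lower bounds** that apply to every stable post-processor (Sec. 4);
- a general **method for building** exactly stable post-processors (Sec. 5);
- **matching constructions** for averages (Sec. 6) and for ArgMax (Sec. 7).

## 2 Technical Background

### 2.1 Channels and refinement

A *channel* is a row-stochastic matrix. We write $M\sqsubseteq M'$ if, for every prior and loss function, a Bayesian analyst's expected loss is no greater with $M$ than with $M'$.

**Theorem 1 (Coriaceous [2, 3]).** $M\sqsubseteq M'$ if and only if $MW=M'$ for some channel $W$.

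A *generator* is a square matrix $Q$ with non-negative off-diagonal entries and zero row sums. The channels $e^{tQ}$, for $t\ge0$, are the transition matrices of a continuous-time Markov chain. A *sub-generator* may have negative row sums, which are the rates at which its chain dies.

### 2.2 Random response via Kronecker products

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$, and let $\mathbb U$ be the $K\times K$ matrix with all entries $1/K$. Random response with parameter $0<p<1$ is $RR_p=pI+(1-p)\mathbb U$. It is $\varepsilon$-differentially private for $e^\varepsilon=1+Kp/(1-p)$. With $N$ respondents the perturber is $R_p=RR_p^{\otimes N}$.

Let $\mathbb U_i$ apply $\mathbb U$ to respondent $i$ alone, and put $\Theta=\sum_i(I-\mathbb U_i)$. The summands are commuting projections. So $\Theta$ is diagonalisable with eigenvalues $0,\dots,N$, its kernel consists of the constants, and
$$R_{e^{-t}}=e^{-t\Theta}.$$
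In particular $R_p$ is invertible, and $R_pR_{p'}=R_{pp'}$.

## 3 Randomised post-processors, and the cost of stability

A *post-processor* is any channel $P$ from report tuples $y\in\mathcal K^N$ to a finite set of outputs. As in [1], the same $P$ is used at every privacy level.

**Definition 2 (Stability [1]).** $P$ is *stable* if $R_pP\sqsubseteq R_{p'}P$ whenever $p'\le p$.

A *$D$-dimensional average* is a query $X(y)=\frac1N\sum_i\phi(y_i)$, where the values of $\phi:\mathcal K\to\mathbb R^D$ span $\mathbb R^D$, sum to zero and have norm at most 1. After an affine change of units, sums and counts are averages with $D=1$, and the histogram is an average with $D=K-1$.

**Definition 3 (Accuracy).** $P$ is *$\delta$-accurate for $X$* if there is a decoding function on its outputs such that, for every $y$, the decoded value is within $\delta$ of $X(y)$ with probability at least $0.95$.

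$P$ is *$\delta$-accurate for ArgMax* if some decoding function returns $j$ with probability at least $0.95$ whenever $j$ *leads by $\delta$*, meaning that its relative frequency in $y$ exceeds every other by at least $\delta$.

Accuracy on the reports gives accuracy on the raw data: the decoded average, divided by $p$, estimates the raw average to within $(\delta+O(N^{-1/2}))/p$. Throughout, constants depend only on $K$ and $\phi$, and $\delta$ is sufficiently small.

**Theorem 4 (The cost of stability).** Consider a $D$-dimensional average with $D\ge1$, or ArgMax with $D=0$. There are constants $c,C>0$ such that, for all $N\ge C\delta^{-2}\ln^{10}(1/\delta)$, the least number $m$ of outputs of a stable $\delta$-accurate post-processor satisfies
$$c\,\delta^{-(D+1)}\;\le\;m\;\le\;\delta^{-(D+1)}\ln^C(1/\delta).$$
For $D=1$ the upper bound improves to $C\delta^{-2}$. The lower bounds need only $N\ge100\,\delta^{-2}$.

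### 3.1 Stable post-processors are Markov chains

**Lemma 5 (Generators).** The following are equivalent.

1. $P$ is stable.
2. For each $p$ there is a channel $W_p$ with $R_pP=PW_p$.
3. There is a generator $Q$ with $-\Theta P=PQ$.

In that case $R_{e^{-t}}P=Pe^{tQ}$.

*Proof.* If $P$ is stable, then $R_{1/2}R_pP=R_{1/2}PW_p$ by Thm. 1, and cancelling $R_{1/2}$ gives item 2. Conversely, $W_{p'/p}$ witnesses $R_pP\sqsubseteq R_{p'}P$ for $p'<p$.

Item 2 puts $(e^{-t\Theta}-I)P/t$ in the cone $\{PQ: Q\text{ a generator}\}$. That cone is finitely generated, hence closed, and letting $t\to0$ gives item 3. Exponentiating item 3 gives the last claim, and so item 2. ∎

### 3.2 Examples: sampling, and deterministic post-processors

Let the channel $S$ draw $n$ of the $N$ reports without replacement. Then $R_pS=S\,RR_p^{\otimes n}$. By Lem. 5, if $P$ is stable for $n$ respondents then $SP$ is stable for $N$. Sampling changes an average by at most $1/n$ in mean square.

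This already repairs the sum. For $D=1$, let $B$ round a report $k$ to a bit of mean $(1+\phi(k))/2$. Since $\phi$ is centred, random response followed by $B$ equals $B$ followed by binary random response. The tally of $n$ bits satisfies item 2, because the law of the perturbed tally depends only on the true tally [1]. So "sample, round, tally" is stable and has $n+1$ outputs. By Chebyshev's inequality it is $\delta$-accurate for some $n=O(\delta^{-2})$.

**Proposition 6 (Randomisation is necessary).** A deterministic stable $\delta$-accurate post-processor has $\Omega(N)$ outputs.

*Proof.* By item 3, the output at $y$ determines the set of outputs occurring within Hamming distance 1 of $y$. By induction it determines the distance from $y$ to the tuples having any given output $z$. Let $z$ be the output of a constant tuple. Accuracy puts another constant tuple at distance $\Omega(N)$ from all tuples with output $z$, and every intermediate distance occurs. ∎

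## 4 Lower bounds for stable pipelines

### 4.1 Averages need a clock

Noise $p=e^{-t}$ moves an average from $x$ to $e^{-t}x$. The chain of Lem. 5 must follow this motion, so its state reveals $t$.

Aldous and Shepp [4] showed that a chain with $m$ transient states cannot be absorbed at a time whose relative standard deviation is below $m^{-1/2}$. We need a version that tolerates failures, and that counts only the labelled states however many others there are.

**Lemma 7 (Clocks).** Let $Z_t$ be a finite continuous-time Markov chain, let $S$ be a set of its states, let $v:S\to\mathbb R$, and let $0<\Delta\le0.01$. Suppose that for every $t\in[0,3]$ the event
$$E_t=\{Z_t\in S\text{ and }|v(Z_t)-t|\le\Delta\}$$
has probability at least $0.94$. Then $|S|\ge1/(5000\,\Delta^2)$.

The proof is in App. A.

*Proof of the lower bound for $D\ge1$.* The origin is interior to the convex hull of the values of $\phi$. So we can fix $\rho>0$ such that each $x$ with $|x|=\rho$ is the $\phi$-mean of some distribution $\nu$ on $\mathcal K$.

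Start the chain of Lem. 5 from the law $\nu^{\otimes N}P$. At time $t$ its law is $(\nu RR_{e^{-t}})^{\otimes N}P$. By accuracy and Chebyshev's inequality, $Z_t$ decodes to within $2\delta$ of $e^{-t}x$ with probability at least $0.94$.

Let $S_x$ consist of the outputs that decode to within $2\delta$ of $e^{-v}x$ for some $v\in[0,3]$, and label each with such a $v$. Lem. 7 applies with $\Delta=4e^3\delta/\rho$, giving $|S_x|=\Omega(\delta^{-2})$.

If $|x|=|x'|=\rho$ and $v,v'\in[0,3]$, then $|e^{-v}x-e^{-v'}x'|\ge e^{-3}|x-x'|$. So $S_x$ and $S_{x'}$ are disjoint when $|x-x'|>4e^3\delta$. The sphere contains $\Omega(\delta^{-(D-1)})$ points that far apart. ∎

### 4.2 ArgMax needs many eigenvalues

Noise does not move the expected winner, so ArgMax needs a different argument. The next lemma is also proved in App. A.

**Lemma 8 (Sparse polynomials).** If $u$ is an odd real polynomial with at most $m$ terms, and $|u|\le1$ on $[0,1]$, then $\int_0^1u(z)^2z^{-2}\,dz\le256\,m$.

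*Proof of the lower bound for $D=0$.* For $|z|\le1$, let $\nu_z$ be the uniform distribution with mass $z/K$ moved from choice 2 to choice 1. Then $\nu_zRR_p=\nu_{pz}$. Write $\nu_z^{\otimes N}P=\sum_dz^d\omega_d$. Lem. 5 gives $\omega_dQ=-d\,\omega_d$, so at most $m$ of the vectors $\omega_d$ are non-zero.

Let $u(z)$ be the probability of decoding to 1 under $\nu_z$, minus that under $\nu_{-z}$. It satisfies the hypotheses of Lem. 8.

For $z\ge2K\delta$, Chebyshev's inequality shows that with probability at least $0.95$ choice 1 leads by $\delta$ under $\nu_z$. The same holds for choice 2 under $\nu_{-z}$. So $u(z)\ge0.8$ on that range, and
$$256\,m\ge0.64\Big(\frac1{2K\delta}-1\Big).\qquad∎$$

## 5 Building stable post-processors in general

### 5.1 Open systems

It is easier to solve the equation of Lem. 5 if mass may enter and leave. An *open system* consists of

- a matrix $V$ whose columns $V_1,\dots,V_m$ are functions of $y$,
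- a sub-generator $G$ whose expected lifetimes are at most some $H<\infty$, and
- a row vector $\beta$ of constant inflows,

such that
$$-\Theta V=VG+\mathbf 1\beta .$$
An open system with little inflow can be closed exactly.

**Lemma 9 (Closing).** Let $0<\alpha\le1/2$. Suppose that $V\ge0$, $\beta\ge0$, $\sum_jV_j\le1+\alpha$ and $H\sum_j\beta_j\le\alpha$. Then there is a stable $P$ with outputs $1,\dots,m,\bot$ such that $(1-3\alpha)V_j\le P_j\le V_j$ for all $j\le m$.

*Proof.* Let $\tau=-G^{-1}\mathbf 1$ be the vector of expected lifetimes, and put
$$h_j=\frac{1+2\alpha\tau_j/H}{(1+\alpha)(1+2\alpha)} .$$
Then $1-3\alpha\le h_j\le1/(1+\alpha)$ and $Gh\le-(\alpha/H)h$. Set $P_j=h_jV_j$, and give the remaining probability to $\bot$. For $i,j\le m$ put
$$Q_{ij}=G_{ij}h_j/h_i+\beta_jh_j,\qquad Q_{\bot j}=\beta_jh_j .$$
Choose the last column so that the rows sum to zero. For $i\le m$ we have $\sum_{j\le m}Q_{ij}\le-\alpha/H+\sum_j\beta_j\le0$, so $Q$ is a generator.

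The rows of $P$ sum to 1, so for $j\le m$
$$(PQ)_j=h_j\big((VG)_j+\beta_j\big)=-\Theta P_j .$$
The $\bot$ columns agree too, because $PQ$ and $-\Theta P$ both have zero row sums. Now apply Lem. 5. ∎

### 5.2 Ladders

Fix $n$, a rate $\Lambda\ge n$ and a length $k_0$, and put $k_1=k_0+n$. Let $\lambda_1,\dots,\lambda_{k_1}$ consist of $k_0$ copies of $\Lambda$ followed by $n,n-1,\dots,1$.

A *ladder* $c$ has states $(c,1),\dots,(c,k_1)$. The chain leaves $(c,k)$ at rate $\lambda_k$, and goes to $(c,k-1)$ if $k>1$. From a bottom state $(c',1)$ it goes to a state $(c,l)$ of another ladder, with $l\le k_0$, with probability $\kappa(c',c,l)$. With the remaining probability it dies. Our routings will be acyclic. The expected time spent on one ladder is at most
$$H_0=k_0/\Lambda+\sum_{i\le n}1/i .$$

We choose the flows $f_{c,0}(y)$ out of the bottom states, and solve upwards:
$$f_{c,k}=(I-\Theta/\lambda_k)f_{c,k-1}-\sum_{c'}\kappa(c',c,k)f_{c',0},\qquad V_{c,k}=f_{c,k-1}/\lambda_k .\tag{1}$$
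Rearranged, this is the balance equation of state $(c,k)$:
$$-\Theta V_{c,k}=f_{c,k}+\sum_{c'}\kappa(c',c,k)f_{c',0}-f_{c,k-1}.$$

Suppose the $f_{c,0}$ lie in the span of the eigenspaces $0,\dots,n$ of $\Theta$. The last $n$ steps of (1) remove the eigenspaces $1,\dots,n$, so $f_{c,k_1}$ is constant. Thus $V$ is an open system, with inflow $f_{c,k_1}$ at the top of ladder $c$. What remains in each construction is to make $V$ non-negative and informative.

## 6 Stable averaging

We now prove the upper bound for $D\ge1$. By Sec. 3.2 we may first sample $n$ reports, so assume $N=n$, with $n$ large.

An output will say roughly "after $k$ more steps of noise, the average reaches the point $c$". The points $c$ lie on a few concentric spheres, and on reaching one sphere we re-encode for the next. Put
$$L=\ln n,\quad q=1-\tfrac1n,\quad s=\frac L{\sqrt n},\quad b=L^2,\quad w=bs,\quad\Lambda=n,\quad k_0=\lceil nL\rceil .$$
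Let $r_\ell=b^{-\ell}$, and let $\ell_0\le L$ be the largest index with $r_{\ell_0}\ge100w$. A quantity is *negligible* if it is eventually smaller than every power of $1/n$.

### 6.1 The noise as a random walk

The channel $I-\Theta/n$ resamples one randomly chosen report. Iterate it from $y$, and let $X_k$ be the average after $k$ steps. Then
$$X_k-q^kX_0=\sum_{i=1}^kq^{k-i}(X_i-qX_{i-1})$$
is a sum of martingale differences bounded by $3q^{k-i}/n$. By Azuma's inequality in each coordinate, the *good event*
$$|X_k-q^kX_0|\le s\quad\text{for all }k\le k_0$$
fails with negligible probability, uniformly in $y$.

### 6.2 The ladders and their routing

For $1\le\ell\le\ell_0$, let $\mathcal N_\ell$ be a maximal $w$-separated subset of the sphere of radius $r_\ell$. There is one ladder for each point of each $\mathcal N_\ell$. For $c\in\mathcal N_\ell$ and $x\ne0$ define
$$g_c(x)=\max\Big(0,\,1-\frac{|x-c|}{4w}\Big),\qquad a_c(x)=\frac{g_c(x)}{\sum_{c'\in\mathcal N_\ell}\sum_{k\in\mathbb Z}g_{c'}(q^kx)},$$
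and set $a_c(0)=0$. The denominator is invariant under $x\mapsto qx$, so $\sum_{c,k}a_c(q^kx)=1$.

Put $T=nw/r_\ell$. Near the sphere, successive points $q^kx$ are about $r_\ell/n$ apart. So $O(T)$ pairs $(c,k)$ have $|q^kx-c|\le5w$, and $\Omega(T)$ pairs have $|q^kx-c|\le2w$. The denominator is therefore of order $T$, and it is $O(T/w)$-Lipschitz on the support of $g_c$. Hence $a_c$ is $O(1/(Tw))$-Lipschitz.

Let $a_c^+(x)$ and $a_c^-(x)$ be the maximum and minimum of $a_c$ within distance $10s$ of $x$. It follows that, for some $\eta=O(s/w)=O(L^{-2})$ and all $x\neq0$,
$$1-\eta\le\sum_{c\in\mathcal N_\ell}\sum_{k\in\mathbb Z}a_c^\pm(q^kx)\le1+\eta .\tag{2}$$

For $\ell\ge2$, $c'\in\mathcal N_{\ell-1}$ and $c\in\mathcal N_\ell$, set
$$\kappa(c',c,l)=a_c^-(q^lc')/(1+\eta).$$
This vanishes unless $1/(2b)\le q^l\le2/b$, which forces $1\le l\le k_0$. By (2), its sum over $(c,l)$ lies in $[1-2\eta,1]$.

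Finally take $f_{c,0}(y)=n\,a_c(X(y))$. For $k\le k_0$, equation (1) gives $f_{c,k}(y)=n\,\mathbb E B_{c,k}$, where
$$B_{c,k}=a_c(X_k)-\sum_{l=1}^k\sum_{c'}\kappa(c',c,l)\,a_{c'}(X_{k-l}).$$
In particular $V_{c,k+1}=\mathbb EB_{c,k}$ for $k<k_0$.

### 6.3 Stability

Put $u_\ell=\sum_{k<k_0}\sum_{c\in\mathcal N_\ell}a_c(X_k)$, and $u_0=0$. On the good event we have three facts.

*(i) $0\le B_{c,k}\le a_c(X_k)$.* If a subtracted term is non-zero, then
$$|X_k-q^lc'|\le|X_k-q^lX_{k-l}|+q^l|X_{k-l}-c'|\le2s+8w/b=10s .$$
So its factor $\kappa(c',c,l)$ is at most $a_c(X_k)/(1+\eta)$. The other factors sum to at most $u_{\ell-1}$. Every $u_\ell$ is at most $1+\eta$ by (2), and is zero if $X_0=0$.

*(ii) If $c\in\mathcal N_\ell$ and $a_c(X_k)>0$, then $|q^kX_0-c|\le5w$, and so $q^k|X_0|\ge r_\ell/2$.* This is immediate. Since $q^{k_0}\le1/n$, it gives $B_{c,k_0}=0$.

*(iii) The sum $B_\ell=\sum_{k<k_0}\sum_{c\in\mathcal N_\ell}B_{c,k}$ satisfies*
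$$u_\ell-u_{\ell-1}\le B_\ell\le u_\ell-u_{\ell-1}+4\eta .$$
Indeed, if $a_{c'}(X_i)\kappa(c',c,l)>0$, then (ii) gives $q^{i+l}\ge r_\ell/4>1/n$, so $i+l<k_0$. Each $a_{c'}(X_i)$ is therefore subtracted with its full routing weight, which lies in $[1-2\eta,1]$.

By (ii), the flows $f_{c,k_0}$ are negligible. The later flows arise from them by applying $\prod_{i<j}(I-\Theta/(n-i))$ for $j\le n$. This operator is the channel that resamples $j$ distinct random reports, since both act on eigenspace $d$ as $\binom{n-d}j/\binom nj$. So the later flows, including the inflows $\beta$, are negligible too.

With (i), every entry of $V$ and $\beta$ is now at least $-\xi$, for some negligible $\xi>0$. Add $n\xi\,\mathbf 1^{\mathsf T}(-G)^{-1}$ to every row of $V$, and add $n\xi$ to the inflow of every state. The result is again an open system. It is non-negative, because $(-G)^{-1}$ is non-negative with diagonal at least $1/n$. The change is negligible, because $H\le\ell_0H_0=O(L^2)$ and the number of states is
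$$O(\ell_0\,w^{1-D}k_1)=O(n^{(D+1)/2}L^2).$$

Summing (iii) bounds the total mass by $1+O(1/L)$. So Lem. 9 gives a stable $P$, with $\alpha=O(1/L)$.

### 6.4 Accuracy

Decode $(c,k+1)$ as $q^{-k}c$ for $k<k_0$, and decode every other output as $0$. Write $x=X_0$, and work on the good event. There are two kinds of sphere.

- If $r_{\ell-1}>|x|/2$, then $B_{c,k}>0$ implies $q^{-k}\le2|x|/r_\ell\le4b$, by (i) and (ii). So the decoding error is at most $20bw$.
- If $r_{\ell-1}\le|x|/2$, then $\ell\ge2$. For spheres $\ell-1$ and $\ell$, every $k$ with $a_c^-(q^kx)>0$ lies in $[0,k_0)$. So (2) gives $u_{\ell-1},u_\ell\ge1-\eta$, and (iii) gives $B_\ell\le6\eta$.

Thus the ladder states with error above $20bw$ have total probability $O(1/L)$.

It remains to consider $\bot$. If $|x|\ge2r_{\ell_0}$, the same reasoning gives $u_{\ell_0}\ge1-\eta$, so by (iii) the output $\bot$ has probability $O(1/L)$. Otherwise $|x|<200bw$, and decoding $\bot$ as $0$ is accurate.

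The error is therefore at most $200L^5/\sqrt n$ with probability $1-o(1)$. Some $n=O(\delta^{-2}\ln^{10}(1/\delta))$ makes both this error and the sampling error at most $\delta/2$, with probability $1-o(1)$. The count of states in Sec. 6.3 completes the proof for $D\ge1$. ∎

## 7 A stable ArgMax

For ArgMax we use one ladder per candidate, with no routing. An output will say roughly "$j$ wins, and $k$ more steps of noise would make the contest too close to call".

The ladders of Sec. 6 had about $\delta^{-2}$ states, and each step was a channel. Here we can afford only about $\delta^{-1}$, and the steps $I-\Theta/\Lambda$ are not channels. Positivity comes instead from complex analysis.

### 7.1 Three lemmas on polynomials

Represent a distribution $\nu$ on $\mathcal K$ by $x=\nu-\mathbf 1/K$, and let $x(y)$ represent the relative frequencies in $y$. Write $\|\cdot\|$ for the supremum over this simplex. Let $\theta=x\cdot\nabla$, which multiplies homogeneous polynomials by their degree. Put $J=\lceil2\log_2(1/\delta)\rceil$ and $r=1/(100J)$. The following lemmas are proved in App. B.

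**Lemma 10 (Soft ArgMax).** There is an $n$ with $1/\delta\le n=O(J/\delta)$, and there are polynomials $S_1,\dots,S_K$ of degree at most $n$ with $S_j(0)=0$, having the following properties. For $x$ in the simplex, write $g(t)=(\theta S_j)(e^{-t}x)$.

- (a) $\sum_jS_j(x)\le1.002$, and $S_j(x)\ge0.999$ if $j$ leads by $\delta$.
- (b) $g(t)\ge-1/n$ for real $t\ge0$.
- (c) $|g(t)|=O(J)$ for complex $t$ within $r$ of $[0,\infty)$.
- (d) The homogeneous part of $\theta S_j$ of degree $d$ has norm at most $n^d/d!$.

**Lemma 11 (Long steps follow the noise).** Let $\Lambda=10^5nJ^3$. For $0\le k\le J\Lambda$,
$$\big((I-\theta/\Lambda)^k\theta S_j\big)(x)=g(k/\Lambda)+O(J/n).$$

**Lemma 12 (From polynomials to reports).** If $N\ge40Kn^2$, there is a linear map $f\mapsto\hat f$, from polynomials of degree at most $n$ to functions on $\mathcal K^N$, such that
$$\hat1=1,\qquad\Theta\hat f=\widehat{\theta f},\qquad|\hat f(y)-f(x(y))|\le7n\sqrt{K/N}\,\|f\| .$$

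### 7.2 The construction

Use the rates of Sec. 5.2 with this $n$ and $\Lambda$, and with $k_0=J\Lambda$. Then $H_0=O(J)$. Put $\eta=J^{-2}$ and
$$f_{j,k}=\eta+\prod_{i\le k}(I-\theta/\lambda_i)\,\theta S_j .$$
By Lem. 12, the functions $\hat f_{j,k}$ satisfy (1) with $\kappa=0$. Each ladder has inflow $\eta$.

*Positivity.* For $k\le k_0$, Lems. 10(b,c) and 11 give $\eta/2\le f_{j,k}\le O(J)$.

For $k\ge k_0$, the part of degree $d\ge1$ has been multiplied by $(1-d/\Lambda)^{k_0}\le e^{-Jd}$. It has then been multiplied by an initial segment of the product $(1-\frac dn)(1-\frac d{n-1})\cdots$, and every such segment lies in $[0,1]$. So Lem. 10(d) gives
$$\|f_{j,k}-\eta\|\le\exp(ne^{-J})-1=O(J\delta),$$
and the same bounds on $f_{j,k}$ hold.

The hypothesis on $N$ in Thm. 4 makes $N$ much larger than $n^2J^6=O(\delta^{-2}J^8)$. The error in Lem. 12 is then at most $\eta/2$, so $\hat f_{j,k}\ge0$.

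*Mass.* For $1\le d\le n$ we have the telescoping identity
$$\sum_k\frac d{\lambda_k}\prod_{i<k}\Big(1-\frac d{\lambda_i}\Big)=1 .$$
Hence $\sum_kf_{j,k-1}/\lambda_k=S_j+\eta H_0$. The mass of ladder $j$ at $y$ is therefore $S_j(x(y))+O(1/J)$. Also $H_0\sum\beta=K\eta H_0=O(1/J)$.

By Lem. 10(a), Lem. 9 applies with $\alpha=0.01$. A candidate who leads by $\delta$ has its own ladder output with probability at least $0.96$. The number of outputs is
$$Kk_1+1=O\big(\delta^{-1}\ln^5(1/\delta)\big).$$
This completes the proof of Thm. 4. ∎

## 8 Discussion

At a fixed privacy level, random response itself moves an average by about $N^{-1/2}$. For $\delta$ a sufficiently large polylogarithmic factor above this, the shortest stable release has $\big(\frac{D+1}2+o(1)\big)\log_2N$ bits. So stability adds about $\frac12\log_2N$ bits, whatever the dimension of the query. Privacy is unaffected, since all our designs are post-processings of $R_p$.

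The analyst must receive the whole output. Publishing only the decoded winner would leave $K$ outputs, which Thm. 4 shows cannot be stable.

The result has limits. Except when $D=1$ the bounds differ by logarithmic factors, and the constants in Secs. 6 and 7 are far from practical. The clock bound uses stability over a continuum of privacy levels, and says nothing about a short list of them. Finally, our perturber is always random response. The noisy ArgMax of [1] adds geometric noise to histogram bars, and its cost of stability remains open.

## 9 Related work

Stability, and the question of restoring it, are due to Alvim et al. [1]. Their criterion tests a given deterministic post-processor. Chatzikokolakis et al. [5] and Gonze et al. [6] establish refinement within and between families of perturbers. We know of no earlier bound on the size of a stable release. Without stability, Hayashi and Tan [7] show that approximate sufficient statistics for $D$ parameters need about $\frac D2\log N$ bits.

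The equation in Lem. 5 is a Markov intertwining in the sense of Rogers and Pitman [8]. For deterministic $P$ it is the lumpability of Kemeny and Snell [9]. Miclo and Patie [10] study intertwinings among the Ehrenfest, Yule and Ornstein–Uhlenbeck processes, which share an integer spectrum; the integer rates at the top of our ladders exploit the same coincidence. Kontoyiannis and Meyn [11] approximate diffusions by finite hidden Markov models, whereas stability demands an exact identity. Aznagulov [12] counts the states a reversible chain needs to reproduce two prescribed modes exactly.

Lem. 7 is a robust relative of the Aldous–Shepp inequality [4] and of the classical clock bound of Woods et al. [13]. Those results bound a variance and count all states. They do not give the bound for each direction that Sec. 4.1 adds up.

Several of our tools are borrowed. Long ladders of equal rates are used to obtain non-negative representations of phase-type distributions [14]. The rescaling in Lem. 9 is a Doob transform. The Blaschke-product argument in Lem. 8 is standard in Müntz theory [15]. The product of sinc functions in Lem. 10 follows Ingham [16].

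## 10 Conclusions

Randomised post-processing restores exact stability to sums, approximate histograms and ArgMax under random response. Up to logarithms, it multiplies the number of outputs by $1/\delta$, and no encoding does better. Sampling and tallying is optimal for a single sum, but is polynomially wasteful for ArgMax and for every average of dimension two or more.

# Appendices

## A Proofs for Sec. 4

### Proof of Lemma 7

We build a martingale of small variance that must fall between any two nearby visits to a typical state.

Let $\chi$ be the indicator of the states $j\in S$ with $v(j)\ge2$. Let $\Psi$ equal 1 on $[2-3\Delta,2+3\Delta]$, and fall linearly to 0 over a further $2\Delta$ on each side. With $\mathcal F_t$ the history of the chain, define
$$M_t=\mathbb E\Big[\int\Psi(s)\chi(Z_s)\,ds\;\Big|\;\mathcal F_t\Big],\qquad F(t,j)=\int_0^\infty\Psi(t+s)\,\mathbb E_j\chi(Z_s)\,ds .$$
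Then $M_t=F(t,Z_t)$ for $t\le3/2$. The martingale takes values in $[0,8\Delta]$, so its variance is non-decreasing and at most $16\Delta^2$. Hence for every $h>0$
$$\int_0^1\mathbb E(M_{t+h}-M_t)^2\,dt\le16\Delta^2h .\tag{3}$$

Let $I_-=[2-7\Delta,2-3\Delta]$ and $I_+=[2+\Delta,2+5\Delta]$. On $E_s$, the value $\chi(Z_s)$ is 0 for $s\in I_-$ and 1 for $s\in I_+$. So for $t\le1$ and $0\le h\le2\Delta$,
$$\partial_hF(t+h,Z_t)=\mathbb E\Big[\int\Psi'(s+h)\chi(Z_s)\,ds\;\Big|\;\mathcal F_t\Big]\le-1+e_t,$$
where
$$e_t=\frac1{2\Delta}\int_{I_-\cup I_+}\Pr(\text{not }E_s\mid\mathcal F_t)\,ds .$$
Since $\mathbb Ee_t\le0.24$, we have $\Pr(e_t>1/2)\le0.48$. If $e_t\le1/2$, and $Z_{t+h}=Z_t$ with $h\le2\Delta$, then
$$M_t-M_{t+h}\ge h/2 .\tag{4}$$

Put $h_0=1024\Delta^2$. Let $A_t$ be the event that $|M_{t+h}-M_t|\ge h/2$ for some $h\ge h_0$. Apply Doob's maximal inequality on each range $[2^ih_0,2^{i+1}h_0]$, and then (3):
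$$\int_0^1\Pr(A_t)\,dt\le\sum_{i\ge0}\frac{4\cdot16\Delta^2\cdot2^{i+1}h_0}{(2^ih_0)^2}=\frac14 .$$

Call $t\in[0,1]$ *regular* if $E_t$ holds, $e_t\le1/2$, and $A_t$ fails. The regular times have expected measure at least $0.94-0.48-0.25=0.21$.

Two regular times with the same state differ by at most $2\Delta$, since both are within $\Delta$ of that state's label. By (4) they then differ by less than $h_0$. So the regular times have measure at most $|S|h_0$, and $|S|\ge0.21/h_0$. ∎

### Proof of Lemma 8

Write $u(z)=\sum_du_dz^d$ and $I(\alpha)=\int_0^\infty u(e^{-t})^2e^{2\alpha t}\,dt$. We must bound $I(1/2)$.

Splitting the integral at any real $T$ gives $I(1/4)\le2e^{T/2}+e^{-T/2}I(1/2)$. Optimising over $T$ gives $I(1/4)\le\sqrt{8I(1/2)}$.

Let $\Phi(s)=\sum_du_d/(d-s)$. For $\alpha<1$, Plancherel's theorem says that $2\pi I(\alpha)$ is the squared $L^2$ norm of $\Phi$ on the line $\operatorname{Re}s=\alpha$. Consider
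$$\Phi(s)\prod_{d:\,u_d\ne0}\frac{d-s}{d+s-1/2}.$$
This rational function vanishes at infinity, and all its poles have $\operatorname{Re}s\le-1/2$. It is thus a Laplace transform, and its $L^2$ norm on $\operatorname{Re}s=1/2$ is at most its norm on $\operatorname{Re}s=1/4$.

Each factor of the product has modulus 1 on $\operatorname{Re}s=1/4$, and modulus at least $(d-1/2)/d$ on $\operatorname{Re}s=1/2$. The exponents are distinct odd integers, so
$$I(1/2)\le\Pi^2I(1/4),\qquad\text{where }\Pi=\prod_{i=1}^m\frac{4i-2}{4i-3}.$$
The first factor of $\Pi$ is 2. For $i\ge2$, the fourth power of the $i$-th factor is at most $(4i-2)/(4i-6)$. Telescoping gives $\Pi^4\le32m$. Therefore $I(1/2)\le\sqrt{256\,m\,I(1/2)}$, as required. ∎

## B Proofs for Sec. 7

### Proof of Lemma 10

Define the entire function
$$F(u)=\prod_{i=1}^J\Big(\frac{\sin(u/2^i)}{u/2^i}\Big)^{2^i}.$$
It is non-negative on the real line, and at least $1/2$ on $[-1,1]$. From $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$ we get $|F(u)|\le e^{J|\operatorname{Im}u|}$ everywhere. We also get
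$$|F(u)|\le2^{1-|u|/4}e^{J|\operatorname{Im}u|}\qquad\text{for }|u|\le2^J.\tag{5}$$
This is trivial for $|u|\le4$. For larger $|u|$, use the factor with $|u|/4<2^i\le|u|/2$.

For a constant $T\ge1$ to be chosen, let
$$\sigma(u)=\frac1Z\int_0^uvF(v-T)\,dv,$$
normalised by $\sigma(2T)=1$. Then $Z\ge T$. On the real line $\sigma\ge0$ and $u\sigma'(u)\ge0$, and $\sigma(u)\ge1$ for $u\ge2T$.

For small $\delta$, (5) applies to the integrand whenever $|u|\le4T/\delta$. For real $u$ in that range it gives $\sigma(u)\le1+\gamma_T$, and $\sigma(u)\le\gamma_T$ if $u\le0$. Here
$$\gamma_T=\int_{|v-T|\ge T}|v|\,2^{1-|v-T|/4}\,dv,$$
which tends to 0 as $T\to\infty$. Fix $T$ so that $(1+K\gamma_T)(1+\gamma_T)^K\le1.001$, and put
$$\tilde S_j(x)=\prod_{i\ne j}\sigma\big(2T(x_j-x_i)/\delta\big).$$
Then $\tilde S_j(0)=0$ and $\theta\tilde S_j\ge0$, and $\tilde S_j\ge1$ when $j$ leads by $\delta$. For all but at most one $j$, some factor has a non-positive argument. So $\sum_j\tilde S_j\le1.001$.

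Let $t$ be within $2r$ of $[0,\infty)$. The arguments $u$ occurring in $\tilde S_j(e^{-t}x)$ satisfy $|u|\le4T/\delta$ and $|\operatorname{Im}u|\le2r|u|$. On the segment from 0 to $u$, (5) gives $|F(v-T)|=O(2^{-|v|/4}e^{|v|/50})$, which decays exponentially. Hence
$$\tilde S_j(e^{-t}x)=O(1).\tag{6}$$

For every complex $u$ we have $|\sigma(u)|\le|u|^2e^{J|u|}\le e^{(J+1)|u|}$. So $|\tilde S_j(zx)|\le e^{\tau|z|}$ for complex $z$, where $\tau=2TK(J+1)/\delta$. By Cauchy's estimate, the homogeneous part of $\tilde S_j$ of degree $d$ has norm at most $(e\tau/d)^d$.

Let $S_j$ be the Taylor polynomial of $\tilde S_j$ of degree $n=\lceil e^3\tau\rceil$. Property (d) holds because $d(e\tau/d)^d\le(2e\tau)^d/d!$. For $|z|\le2$, truncation changes $\tilde S_j(zx)$ and $(\theta\tilde S_j)(zx)$ by at most
$$\sum_{d>n}d\,(2/e^2)^d\le1/n .$$
This proves (a) and (b), and shows that (6) holds for $S_j$. Since $g(t)=-\frac d{dt}S_j(e^{-t}x)$, Cauchy's estimate on discs of radius $r$ gives (c). ∎

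### Proof of Lemma 11

The case $k=0$ is trivial. Otherwise put $s=k/\Lambda\le J$. The left-hand side equals
$$(1+\partial_t/\Lambda)^kg(0)=\frac{k!}{2\pi i\,\Lambda^k}\oint_{|t|=s}\frac{e^{\Lambda t}g(t)}{t^{k+1}}\,dt .$$
Applied to an affine function in place of $g$, this expression returns that function's value at $s$. It therefore suffices to bound the integral with $g$ replaced by
$$E(\zeta)=g(s+\zeta)-g(s)-g'(s)\zeta,\qquad\text{where }\zeta=t-s .$$

For $|\zeta|\le r$, Lem. 10(c) and the Schwarz lemma give $|E(\zeta)|=O(J^3|\zeta|^2)$.

For $|\zeta|\ge r$, the terms $g(s)$ and $g'(s)\zeta$ obey that same bound. Lem. 10(d) gives $|g(s+\zeta)|\le e^{n(1+|\zeta|)}$, and by the choice of $\Lambda$
$$n(1+|\zeta|)\le2n|\zeta|^2/r^2\le\Lambda|\zeta|^2/(4s).$$
So for every $\zeta$,
$$|E(\zeta)|=O\big(J^3|\zeta|^2e^{\Lambda|\zeta|^2/(4s)}\big).$$

On the circle $t=se^{i\varphi}$ we have $|\zeta|=2s|\sin(\varphi/2)|$ and $|e^{\Lambda t}|=e^ke^{-\Lambda|\zeta|^2/(2s)}$. Also $k!\,e^k/k^k=O(\sqrt k)$. The error is therefore at most
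$$O(J^3s^2\sqrt k)\int_{-\pi}^{\pi}\sin^2(\varphi/2)\,e^{-k\sin^2(\varphi/2)}\,d\varphi=O(J^3s^2/k)=O(J/n).\qquad∎$$

### Proof of Lemma 12

Let $\mathcal Bf(x)=\mathbb Ef(x(y))$, where $y$ has law $\nu^{\otimes N}$ and $x$ represents $\nu$. This is the Bernstein operator, and it preserves the space of polynomials of degree at most $n$.

Substituting $\nu_k=z_k^2$ turns $f$ into a polynomial of degree at most $2n$ on the unit sphere, bounded by $\|f\|$. By Bernstein's inequality on great circles, it is $\pi n\|f\|$-Lipschitz for Euclidean distance. The empirical distribution $\nu'$ of $y$ satisfies
$$\mathbb E\big|\sqrt{\nu'}-\sqrt\nu\big|^2\le\sum_{k:\,\nu_k>0}\operatorname{Var}(\nu'_k)/\nu_k\le K/N .$$
So $\|\mathcal B-I\|\le\pi n\sqrt{K/N}\le1/2$ on that space. Hence $\mathcal B$ is invertible there, with $\|\mathcal B^{-1}-I\|\le7n\sqrt{K/N}$.

Define $\hat f(y)=(\mathcal B^{-1}f)(x(y))$. This gives $\hat1=1$ and the stated error bound.

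The function $\hat f$ is symmetric in the respondents, and its mean under $\nu^{\otimes N}$ is $f(x)$. Such means determine a symmetric function, because its values give the coefficients of a homogeneous polynomial in $\nu$. The symmetric function $R_p\hat f$ has mean $f(px)$, so $R_p\hat f=\widehat{f(p\,\cdot)}$. Differentiating at $p=1$ gives $\Theta\hat f=\widehat{\theta f}$. ∎
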